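\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}

\begin{document}
\title{On the size of a knapsack equation\\ with a given solution set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
{\small Let $M$ be the set of $0/1$ solutions of a system of linear equations in $n$ variables, and let $k\ge1$ be the dimension of its affine hull. We prove that $M$ is the set of $0/1$ solutions of a single equation whose integer coefficients are at most $(2k)^{O(k)}n^k$ in absolute value. The previous bound in terms of $k$ was $n^{2^k}$. Together with known examples, this shows that the worst-case bit length of the coefficients is $\Theta(k\log n)$ for $1\le k<n$, and closes a gap left by Babai, Hansen, Podolskii and Sun. We also prove that for $k\le n^{1/40}$ length $\Omega(k\log n)$ is needed for almost every $M$, although almost every $M$ has only $k+1$ points. The upper bound extends to integer variables $0\le x_i\le u_i$ at the price of a fixed power of $u_1\cdots u_n$.}
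\bigskip

{\bf Introduction.} Let $A$ be a real matrix with $n$ columns, $b$ a real vector and $u$ a vector of positive integers. Put
$$M=\{x\in\Z^n\mid Ax=b,\ 0\le x\le u\}$$
and suppose that $M\ne\emptyset$. The {\it dimension} $k$ of $M$ is the dimension of its affine hull. An equation $a^Tx=a_0$ with integer coefficients {\it defines} $M$ if its integer solutions with $0\le x\le u$ are exactly the points of $M$. Denote by $W(M)$ the least value of $\|a\|_\infty$ over all such equations. In the binary case $u=e=(1,\dots,1)^T$, denote by $\mathcal M(n,k)$ the family of all sets $M$ of dimension $k$, and by $W(n,k)$ the maximum of $W(M)$ over this family.

The classical way to obtain a defining equation goes back to Mathews [2]; see [3] for further references. One adds the given equations with rapidly growing multipliers, so the result depends on their number and size. For nonnegative systems, Veselov [1] asked only that the vertices of the integer hull be preserved, and removed the false solutions by a linear penalty. He also bounded the size of a knapsack equation from below by a pigeonhole argument.

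Babai, Hansen, Podolskii and Sun [4] studied, in the language of exact threshold functions, how much growth is forced by the set $M$ itself. The maximum of $W(n,k)$ over $k$ is $n^{n/2+o(n)}$, see [4], [5]. For given $k$ they proved a lower bound of order $\lfloor n/k\rfloor^k/k$ and the upper bound $n^{2^k}$, and they left the gap as an open problem.

Here we prove that $W(n,k)\le(2k)^{O(k)}n^k$, with an extension to arbitrary finite $u$ (Theorem 1). Thus $W(n,k)$ has order exactly $n^k$ for fixed $k\ge1$, and $\log W(n,k)=\Theta(k\log n)$ for $1\le k<n$ and large $n$ (Theorem 2). We then show that this growth is typical: if $1\le k\le n^{1/40}$, then $W(M)=n^{\Theta(k)}$ for almost all $M\in\mathcal M(n,k)$ (Theorem 3). The last result needs a different kind of lower bound. Comparing the number of sets with the number of equations gives only about $2^k$. The pigeonhole example of [4] relies on having $2^k$ solutions, while a typical set has $k+1$.
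\medskip

{\bf Main result.} The first lemma plays the part of the digit-sum lemma of [1]. It provides a linear function that is positive on the false solutions.

\begin{lemma}\label{l1}
Let $x,z\in\Z^n$ and $d=x-z$. Suppose that $z^Td=0$ and that $x_i\in\{0,1\}$ whenever $d_i\ne0$. Then $e^Td\ge\|d\|_1$.
\end{lemma}
Proof. We have $e^Td=\sum_i(1-2z_i)d_i$. If $d_i>0$ then $z_i\le0$, and if $d_i<0$ then $z_i\ge1$. In both cases $(1-2z_i)d_i\ge|d_i|$. $\square$
\medskip

Fix a set $M$ of dimension $k\ge1$ and put
$$U=u_1\cdots u_n,\qquad \Delta=(2k)^kU .$$
Translate a point of $M$ to the origin, and change signs so that every coordinate with $u_i=1$ again ranges over $\{0,1\}$. This does not change $W(M)$. Let $X$ be the set of integer points of the new box and $L$ the linear span of $M$. Then $M=X\cap L$.

Let $V$ be a $k\times n$ matrix whose rows belong to $M$ and form a basis of $L$. Choose a set $B_0$ of $k$ columns whose determinant has the largest absolute value $D$. Hadamard's inequality gives $D\le k^{k/2}U\le\Delta$. By Cramer's rule, each column of $V$ is a combination of the columns in $B_0$ with coefficients in $[-1,1]\cap D^{-1}\Z$.

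Let $\Lambda$ be the lattice generated by all the columns and $\Lambda_0$ the one generated by those in $B_0$. The index of $\Lambda_0$ in $\Lambda$ is at most $D$. As in [6], we add columns to $B_0$ one at a time, at least halving the index each time. We obtain a set $B_1$ of at most $k+\log_2D$ columns that generates $\Lambda$. Put $B=B_1\cup\{i\mid u_i>1\}$. Then
$$\sum_{i\in B}u_i\le\prod_{i\in B}(u_i+1)\le2^kDU^2\le\Delta^3.\eqno(1)$$
So the restriction $x_B$ takes at most $\Delta^3$ values on $X$, and $\|x_B\|_1\le\Delta^3$.

\begin{lemma}\label{l2}
If $y\in\R^n$ and $Vy\in\Lambda$, then there is $r\in\Z^n$ supported on $B$ such that $Vr=Vy$ and $\|r\|_\infty\le\|y\|_1+\Delta$.
\end{lemma}
Proof. The group $\Lambda/\Lambda_0$ has at most $D$ elements and is generated by the columns in $B_1\setminus B_0$. Hence each of its elements is a sum of fewer than $D$ of these columns, with repetitions allowed. So there is an integer vector $r'$ supported on $B_1\setminus B_0$ with $\|r'\|_1<D$ and $V(y-r')\in\Lambda_0$. The coordinates of $V(y-r')$ in the basis $B_0$ are integers of absolute value at most $\|y\|_1+D$. Together with $r'$ they form $r$. $\square$

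\begin{theorem}\label{t1}
There is an absolute constant $C$ such that every set $M$ of dimension $k\ge1$ satisfies
$$W(M)\le\bigl((2k)^k\,u_1\cdots u_n\bigr)^C\,n^k .$$
In particular, $W(n,k)\le(2k)^{Ck}n^k$.
\end{theorem}
Proof. For $i\notin B$ let $r^i$ be the vector that Lemma \ref{l2} gives for the $i$th unit vector. Define an integer linear map $\pi$ by
$$(\pi x)_i=x_i\quad(i\in B),\qquad(\pi x)_i=(r^i)^Tx\quad(i\notin B).$$
This map depends only on $x_B$ and is the identity on $L$. Consequently $\pi x\in L$ if and only if $x_B$ is the restriction of a vector of $L$. We construct three integer linear forms $f_1,f_2,f_3$ that vanish on $L$.

{\it The form $f_1$.} The restriction of $L$ to $B$ is given by equations
$$Dx_i-\sum_{j\in B_0}d_{ij}x_j=0\qquad(i\in B\setminus B_0)$$
with integers $|d_{ij}|\le D$. Add their left sides with independent uniform multipliers from $\{0,1,\dots,\Delta^3\}$. At a given $x_B$ violating one of the equations, the sum vanishes with probability less than $\Delta^{-3}$. By (1), some choice of multipliers gives a form $f_1$ such that
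$$x\in X,\ f_1(x)=0\ \Longrightarrow\ \pi x\in L.\eqno(2)$$
Again by (1), $|f_1|\le\Delta^{O(1)}$ on $X$.

{\it The form $f_2$.} Put $F(x)=V(x-\pi x)$. The columns of $V$ outside $B$ are $0/1$ vectors, and there are fewer than $n$ of them. So $F$ takes at most $n^k$ values for each $x_B$, and at most $\Delta^3n^k$ values on $X$. Moreover, on $X$ we have
$$\|F(x)\|_\infty\le n\bigl(1+(\Delta+1)\Delta^3\bigr)\le n\Delta^5 .$$
Take a prime $P$ with $\Delta^5n^k<P\le2\Delta^5n^k$. The nonzero values of $F$ on $X$ are nonzero modulo $P$, and there are fewer than $P$ of them. Hence there is $\gamma\in\Z^k$ such that $\gamma^TF(x)\not\equiv0\pmod P$ for all these values.

Divide $[0,P)^k$ into $n^k<P$ cubes of side $P/n$. Two of the vectors $0,\gamma,\dots,(P-1)\gamma$, reduced modulo $P$, lie in the same cube. Replacing $\gamma$ by their difference, we keep the property above and get $\|\gamma\|_\infty\le P/n$. Put $f_2=\gamma^TF$. Then
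$$x\in X,\ f_2(x)=0\ \Longrightarrow\ V(x-\pi x)=0,\eqno(3)$$
and $|f_2|\le kP\Delta^5\le\Delta^{O(1)}n^k$ on $X$.

{\it The form $f_3$.} Let $q$ be the orthogonal projection of $e$ onto $L^\perp=\ker V$. Like any vector of $\ker V$, it is a sum of vectors of $\ker V$ that have minimal support and agree with it in sign. Therefore, if $q_i\ne0$, Cramer's rule gives an integer vector $g\in\ker V$ such that $g_i\ne0$, $\|g\|_1\le(k+1)D$ and $g_jq_j\ge0$ for all $j$. Hence
$$|q_i|\le q^Tg=e^Tg\le(k+1)D .$$
Put $T=k+\Delta+2$, and let $y$ be a vertex of the nonempty polytope
$$\{y\mid Vy=0,\ \lfloor Tq\rfloor\le y\le\lceil Tq\rceil\}.$$
At most $k$ coordinates of $y$ are fractional. So $\|y-\lfloor y\rfloor\|_1\le k$, and also $V(y-\lfloor y\rfloor)=-V\lfloor y\rfloor\in\Lambda$. Apply Lemma \ref{l2} to $y-\lfloor y\rfloor$ and put $w=\lfloor y\rfloor+r$. Then
$$w\in\Z^n,\qquad Vw=0,\qquad\|w-Tq\|_\infty\le T-1 .$$
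The coefficients of $f_3(x)=w^Tx$ are at most $\Delta^{O(1)}$ in absolute value.

Suppose that $x\in X$ and $f_1(x)=f_2(x)=0$. Put $z=\pi x$ and $d=x-z$. By (2) and (3), $z\in L\cap\Z^n$ and $d\in L^\perp$. Thus $z^Td=0$ and $q^Td=e^Td$. Since $d$ vanishes on $B$, Lemma \ref{l1} applies and gives
$$f_3(x)=w^Td\ge Te^Td-(T-1)\|d\|_1\ge\|d\|_1 .$$
If also $f_3(x)=0$, then $x=z\in L$. So the common zeros of the three forms in $X$ are exactly the points of $M$.

Finally, put $\mu_j=1+\max_X|f_j|$ and $f=f_1+\mu_1f_2+\mu_1\mu_2f_3$. Let $x\in X$ and $f(x)=0$. Then $\mu_1$ divides $f_1(x)$, so $f_1(x)=0$. Next $\mu_2$ divides $f_2(x)$, so $f_2(x)=f_3(x)=0$. Hence the equation $f(x)=0$ defines $M$. For $j=1,2$ the coefficients of $f_j$ are less than $\mu_j$ in absolute value, because $X$ contains each unit vector or its negative. Therefore those of $f$ are at most $\Delta^{O(1)}n^k$. $\square$

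\paragraph{Reduction to knapsack.}

\begin{corollary}
Let $M$ have dimension $k\ge1$. After some of the variables $x_i$ are replaced by $u_i-x_i$, every program $\max\{c^Tx\mid x\in M\}$ becomes, up to an additive constant, a knapsack problem
$$\max\{c'^Tx\mid a^Tx=a_0,\ 0\le x\le u,\ x\in\Z^n\}$$
with $c'_i=\pm c_i$ and $0\le a_i\le\Delta^Cn^k$. The equation does not depend on $c$.
\end{corollary}
Proof. In the equation of Theorem \ref{t1}, replace the variables that have negative coefficients. $\square$
\medskip

This is an existence statement, since the construction starts from $k+1$ points of $M$. The equation is a linear combination of the given ones if $M$ affinely spans $\{x\mid Ax=b\}$, but it need not be one otherwise.

A positive power of $U$ is necessary even for $k=1$. Take $u=2e$ and the system $x_1=\dots=x_{n-1}=1$. As in [1, Theorem 3], the $2^{n-1}$ subset sums of $a_1,\dots,a_{n-1}$ must be distinct. So $W(M)\ge(U/2-1)/n$.

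\paragraph{Lower bound.} From now on $u=e$. We first compare Theorem \ref{t1} with the examples of [4] and [5].

\begin{theorem}\label{t2}
For $1\le k<n$ we have $\log W(n,k)=k\log n+O(k\log2k)$. If $n$ is sufficiently large, then also $\log W(n,k)=\Theta(k\log n)$. All constants are absolute.
\end{theorem}
Proof. The upper bounds follow from Theorem \ref{t1}. We recall the two known examples for completeness.

Let $M$ consist of the $0/1$ vectors that are constant on each of $k$ disjoint blocks of length $t=\lfloor n/k\rfloor$ and zero elsewhere. In a defining equation $a_0=0$, and the coefficients in each block sum to zero. Order each block so that all its partial sums are at most $\|a\|_\infty$ in absolute value. Consider the $t^k$ binary vectors that select an initial segment of length less than $t$ in each block. Suppose that two of them give the same value of $a^Tx$. Take their difference and add $1$ on every block where it has negative entries. The result is a $0/1$ solution outside $M$, which is impossible. Hence $t^k\le2kW(M)+1$. Since also $W(n,k)\ge1$, this proves the first assertion, and the second for $k\le n^{2/3}$.

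Alon and V\~u [5] proved that there is a nonsingular $0/1$ matrix $H$ of order $k$ whose inverse has an entry of absolute value at least $k^{k/2}2^{-O(k)}$. Let this entry lie in column $j$, and let $e_j$ be the $j$th unit vector. Let $M$ be the set of $0/1$ vectors in the row space of the $k\times n$ matrix $(H\ e_j\ 0)$. A defining equation has $(a_1,\dots,a_k)^T=-a_{k+1}H^{-1}e_j$. Here $a_{k+1}\ne0$, since otherwise the solution set has dimension greater than $k$. So $W(M)\ge k^{k/2}2^{-O(k)}$, which settles the case $k>n^{2/3}$. $\square$
\medskip

We turn to typical sets. Let $a\in\Z^N$. Call a vector $s\in\{\pm1\}^N$ {\it free for} $a$ if $\sum_{i\in I}s_ia_i\ne0$ for every nonempty set of indices $I$. Isolated solutions of a knapsack equation give free vectors. We show by Fourier analysis, in the manner of Hal\'asz [7], that for small $a$ a free vector is almost determined by a short list of locally linear functions of $a_i$. We then count sign patterns, as Alon, Frankl and R\"odl [8] did for linear functions.

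In Lemmas \ref{l3}--\ref{l5} the number $n$ is sufficiently large, $m$ is an integer, and
$$N=\lfloor n/2\rfloor,\qquad K=\lfloor n^{1/40}\rfloor+1,\qquad160\le m\le K,$$
$$\rho=\lfloor m/40\rfloor,\qquad R=K^{\rho-2},\qquad Q=NR+1 .$$
Note that $K^2R+1<Q<2^{K^2}$. For $\theta\in\Z/Q\Z$ and $g\in\Z$, let $v_\theta(g)$ be the number in $(-\frac12,\frac12]$ congruent to $\theta g/Q$ modulo $1$.

A {\it test} is given by residues $\theta_1,\dots,\theta_\rho$, integers $c_1,\dots,c_\rho\in[0,N^2]$ and an integer $g^*\in[-R,R]$ with $\sum_rc_rv_{\theta_r}(g^*)\ne0$. It is the function
$$\psi(g)=\sum_rc_rv_{\theta_r}(g)\Big/\Bigl|\sum_rc_rv_{\theta_r}(g^*)\Bigr| ,$$
which we regard as {\it defined} only at the integers $g\in[-R,R]$ with $|v_{\theta_r}(g)|<K^{-2}$ for all $r$. The number of tests is at most $(2R+1)(Q(N^2+1))^\rho=2^{O(K^3)}$.

\begin{lemma}\label{l3}
{\rm(a)} Let $G$ be a set of integers in $[-R,R]$. Let each of $\psi_1,\psi_2,\dots$ be a test defined on $G$, or a function $v_\theta$ with $|v_\theta|<K^{-2}$ on $G$. Then the matrix $(\psi_j(g))_{j,\,g\in G}$ has rank less than $\rho$.

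{\rm(b)} There are no integers $g_1,\dots,g_\rho$ and tests $\psi_1,\dots,\psi_\rho$ such that each $\psi_r$ is defined at $g_r,\dots,g_\rho$, $\psi_r(g_r)\ne0$, and $|\psi_r(g_t)|\le K^{-2}|\psi_r(g_r)|$ for all $t>r$.
\end{lemma}
Proof. We use the pigeonhole argument of [1, Theorem 3]. Since $(K+1)^\rho>\rho KR+1$, any $\rho$ integers $g_t\in[-R,R]$ satisfy a nontrivial relation $\sum_t\lambda_tg_t=0$ with integers $|\lambda_t|\le K$. Suppose that $|v_\theta|<K^{-2}$ at all $g_t$ with $\lambda_t\ne0$. Then $\sum_t\lambda_tv_\theta(g_t)$ is an integer of absolute value less than $1$, so it is zero. The relation therefore holds also for the values of any test defined at these points. This proves (a).

In (b), take the least $r$ with $\lambda_r\ne0$. Then
$$|\psi_r(g_r)|\le K\sum_{t>r}|\psi_r(g_t)|\le\frac{\rho-1}K\,|\psi_r(g_r)|,$$
which is impossible. $\square$

\begin{lemma}\label{l4}
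Let $a\in\Z^N$, $\|a\|_\infty\le R$, and let $s$ be free for $a$. For every set $I$ of at least $K^{36}$ indices there are $J\subseteq I$ and a test $\psi$, defined at all $a_i$ with $i\in J$, such that
$$|I\setminus J|\le K^{35},\qquad\max_{i\in J}|\psi(a_i)|=1,$$
and $s_i\psi(a_i)\ge-K^{-4}$ for all but at most $2N/K^3$ indices $i\in J$.
\end{lemma}
Proof. Put $S(J)=\{\theta\mid\sum_{i\in J}v_\theta(a_i)^2\le K^9\}$. Start with $J=I$. As long as there are $\theta\in S(J)$ and $i\in J$ with $|v_\theta(a_i)|>K^{-10}$, record the pair $(\theta,a_i)$ and delete from $J$ all $j$ with $|v_\theta(a_j)|>K^{-12}$. One round deletes at most $K^{33}$ indices.

Suppose that $K^2$ pairs $(\theta_t,g_t)$ have been recorded. Since $2^{K^2}>K^2R+1$, the numbers $g_t$ satisfy a nontrivial relation with coefficients $0,\pm1$. Let $g_r$ be the first number that occurs in it. The function $|v_\theta|$ is even and subadditive, so
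$$K^{-10}<|v_{\theta_r}(g_r)|\le\sum_{t>r}|v_{\theta_r}(g_t)|\le K^2K^{-12},$$
a contradiction. Thus the process stops with $|I\setminus J|\le K^{35}$, $|J|\ge K^{35}$ and
$$|v_\theta(a_i)|\le K^{-10}\qquad(\theta\in S(J),\ i\in J).\eqno(4)$$

Take any $p\in[K^{-7},\frac12]^J$, and select each $i\in J$ independently with probability $p_i$. The sum of the selected numbers $s_ia_i$ is less than $Q$ in absolute value. Since $s$ is free, this sum is divisible by $Q$ only if nothing is selected. Fourier inversion on $\Z/Q\Z$ gives
$$\sum_\theta\prod_{i\in J}\Bigl(1-p_i+p_i\exp\bigl(2\pi\sqrt{-1}\,s_iv_\theta(a_i)\bigr)\Bigr)=Q\prod_{i\in J}(1-p_i).\eqno(5)$$
The right side is at most $Q\exp(-K^{28})=o(1)$. With $v=v_\theta(a_i)$, the squared modulus of a factor on the left is
$$1-4p_i(1-p_i)\sin^2\pi v\le1-8K^{-7}v^2 .$$
So the terms with $\theta\notin S(J)$ have total modulus at most $Q\exp(-4K^2)=o(1)$. The term with $\theta=0$ equals $1$. Hence some term of (5) with $\theta\in S(J)$ has negative real part.

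The argument of a factor is $2\pi p_is_iv+O(|v|^3)$ as $v\to0$, uniformly in $p_i$. For $\theta\in S(J)$ these errors add up to $O(K^9K^{-10})=o(1)$ by (4). Therefore the term just found has $|\sum_{i\in J}p_is_iv_\theta(a_i)|\ge\frac15$. The set $S(J)$ is symmetric, so after changing the sign of $\theta$ if necessary we may drop the absolute value.

Such a $\theta$ exists for every $p$. By the minimax theorem there is a convex combination $\varphi$ of the functions $v_\theta$, $\theta\in S(J)$, such that
$$\sum_{i\in J}p_is_i\varphi(a_i)\ge\tfrac15\qquad\text{for all }p\in[K^{-7},\tfrac12]^J.\eqno(6)$$
By (4) and Lemma \ref{l3}(a), the vectors $(v_\theta(a_i))_{i\in J}$, $\theta\in S(J)$, span a space of dimension less than $\rho$. By Carath\'eodory's theorem we may assume that $\varphi$ has $\rho$ terms. Round its coefficients down to multiples of $N^{-2}$. This changes the sum in (6) by at most $\rho/N$, so the sum stays positive. Dividing the rounded function by its largest absolute value on $\{a_i\mid i\in J\}$, we obtain a test $\psi$. By (4) it is defined on this set.

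Now take $p_i=\frac12$ if $s_i\psi(a_i)<0$ and $p_i=K^{-7}$ otherwise. Positivity of the sum shows that the negative numbers $s_i\psi(a_i)$ have total absolute value at most $2K^{-7}N$. Hence at most $2N/K^3$ of them are less than $-K^{-4}$. $\square$
\medskip

A {\it dictionary} consists of $m$ lists $\psi_{j,1},\psi_{j,2},\dots$ $(j=1,\dots,m)$, each containing fewer than $\rho$ tests. There are at most $2^{O(K^5)}=2^{o(N)}$ dictionaries. A pair $(g,\sigma)\in\Z\times\{\pm1\}^m$ is {\it admissible} for a dictionary if every list $j$ has a position $h_j$ with the following two properties:
\begin{itemize}
\item[(i)] for all $h\le h_j$ the test $\psi_{j,h}$ is defined at $g$, and $\sigma_j\psi_{j,h}(g)\ge-K^{-4}$;
\item[(ii)] $h_j$ is the first position $h$ with $|\psi_{j,h}(g)|>K^{-2}$.
\end{itemize}

\begin{lemma}\label{l5}
For every dictionary, at most $2^{m/2}$ vectors $\sigma$ occur in admissible pairs.
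\end{lemma}
Proof. We partition the admissible pairs by a binary tree. Its nodes have the form $(G,j)$, where $G$ is a nonempty set of admissible pairs. The root contains all of them and has $j=1$. The nodes with $j=m+1$ are the leaves.

At a node $(G,j)$ with $j\le m$, choose a pair in $G$ with the least value of $h_j$. Call its first component the {\it witness}, and let $\psi=\psi_{j,h_j}$ be the corresponding test. This test is defined at $g$ for every $(g,\sigma)\in G$, and $|\psi|>K^{-2}$ at the witness. Put
$$G'=\{(g,\sigma)\in G\mid\ |\psi(g)|\le K^{-4}\}.$$
The left child is $(G',j)$, if $G'\ne\emptyset$, and the right child is $(G\setminus G',j+1)$. By (i), every pair in the right child satisfies $\sigma_j\psi(g)>0$.

If a path made $\rho$ left turns, the witnesses and tests at these turns would contradict Lemma \ref{l3}(b). So a path from the root to a leaf has $m$ right turns and fewer than $\rho$ left turns. Hence there are at most $\binom{m+\rho}\rho$ leaves.

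Fix a leaf, and let $\psi_1,\dots,\psi_m$ be the tests at the right turns of its path. For every pair $(g,\sigma)$ in the leaf, the vector $(\psi_1(g),\dots,\psi_m(g))$ lies in the open orthant with signs $\sigma$. By Lemma \ref{l3}(a), all these vectors lie in a subspace of dimension less than $\rho$. The $m$ coordinate hyperplanes cut this subspace into at most $\sum_{i<\rho}\binom mi\le\binom{m+\rho}\rho$ regions. Since $\rho\le m/40$, the total number of vectors $\sigma$ is at most
$$\binom{m+\rho}\rho^2\le\Bigl(\frac{3(m+\rho)}\rho\Bigr)^{2\rho}\le123^{m/20}<2^{m/2}.\qquad\square$$

\begin{theorem}\label{t3}
Let $1\le k\le n^{1/40}$. All but a fraction $o(1)$ of the sets $M\in\mathcal M(n,k)$ have exactly $k+1$ points and satisfy
$$W(M)\ge n^{k/6400}.$$
Here $o(1)$ tends to zero as $n\to\infty$, uniformly in $k$.
\end{theorem}
Proof. Put $m=k+1$ and $N=\lfloor n/2\rfloor$. Choose $x^1,\dots,x^m\in\{0,1\}^n$ uniformly and independently, and put $M=\{x^1,\dots,x^m\}$. A member of $\mathcal M(n,k)$ is determined by any $m$ affinely independent points of it, so $|\mathcal M(n,k)|\le2^{nm}/m!$. It is therefore enough to show that, with probability $1-o(1)$, the set $M$ belongs to $\mathcal M(n,k)$ and satisfies the inequality.

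The first of these facts is standard, cf.\ [9]. A subspace of dimension $j$ contains at most $2^j$ binary vectors. So, except with probability at most $2^{m-N}$, the restrictions of $x^1,\dots,x^m$ to the last $n-N$ coordinates are linearly independent. Fix such restrictions. At most $2^m$ vectors $\lambda\in\R^m$ make $\sum_j\lambda_jx^j$ binary on these coordinates. If $\sum_j\lambda_j=1$ and $\lambda$ is not a unit vector, then $\lambda$ has two nonzero entries. Varying the two corresponding bits gives at least three values of $\sum_j\lambda_jx^j_i$. So for each $i\le N$, independently, this sum lies in $\{0,1\}$ with probability at most $3/4$. As $2^m(3/4)^N=o(1)$, with probability $1-o(1)$ the affine hull of $M$ has dimension $k$ and contains no other binary points.

Suppose that all this holds and that $a^Tx=a_0$ defines $M$. Changing a nonempty set of the first $N$ coordinates of $x^j$ gives a point outside $M$, because the points of $M$ differ on the last $n-N$ coordinates. Thus all the vectors
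$$s^j=(1-2x^j_i)_{i\le N}\qquad(j=1,\dots,m)$$
are free for $(a_1,\dots,a_N)$. It remains to prove that $m$ independent uniform vectors $s^j\in\{\pm1\}^N$ are, with probability $1-o(1)$, not all free for any $a\in\Z^N$ with $\|a\|_\infty<n^{k/6400}$.

{\it Case $m<160$.} Let $s$ be free for $a$ and put $\omega=\|a\|_\infty$. No $a_i$ is zero. Suppose that at least $2\omega$ of the numbers $s_ia_i$ are positive and at least $2\omega$ are negative. Pick $2\omega$ of them in turn, taking a negative one exactly when the current sum is positive. The $2\omega+1$ partial sums lie in $(-\omega,\omega]$. Two of them coincide, which contradicts freeness. So every free vector differs from $\operatorname{sign}a$ or from $-\operatorname{sign}a$ in fewer than $2\omega$ places. With probability $1-o(1)$, the vector $s^1$ differs from both $s^2$ and $-s^2$ in at least $N/3$ places. If both $s^1$ and $s^2$ are free, this forces $\omega\ge N/12\ge n^{k/6400}$.

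{\it Case $m\ge160$.} We use the notation of Lemmas \ref{l3}--\ref{l5}. Since $\rho-2\ge m/40-3\ge m/160$, we have $R\ge n^{k/6400}$. Suppose that $\|a\|_\infty\le R$ and that all $s^j$ are free for $a$. We construct a dictionary.

Fix $j$ and put $I_1=\{1,\dots,N\}$. As long as $|I_h|\ge K^{36}$, apply Lemma \ref{l4} to $s^j$ and $I_h$. It gives a set $J_h$ and a test $\psi_{j,h}$, and we put
$$I_{h+1}=\{i\in J_h\mid\ |\psi_{j,h}(a_i)|\le K^{-2}\}.$$
For each $h$ choose a number $g_h=a_i$ with $i\in J_h$ and $|\psi_{j,h}(g_h)|=1$. Lemma \ref{l3}(b), applied to these numbers, shows that the process produces fewer than $\rho$ tests. They form list $j$.

Call an index $i$ {\it bad} for $j$ in any of three cases: it lies in some $I_h\setminus J_h$; it lies in the final set $I_h$; or it lies in some $J_h$ and $s^j_i\psi_{j,h}(a_i)<-K^{-4}$. The number of indices that are bad for at least one $j$ is at most
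$$m\bigl(\rho K^{35}+K^{36}+2\rho N/K^3\bigr)\le2K^{37}+2N/K\le N/2 .$$
For every other index $i$ the pair $\bigl(a_i,(s^1_i,\dots,s^m_i)\bigr)$ is admissible, with $h_j$ the unique $h$ such that $i\in J_h\setminus I_{h+1}$.

Hence at least half of the columns of the matrix $(s^j_i)$ belong to the set of at most $2^{m/2}$ vectors that Lemma \ref{l5} assigns to some dictionary. The columns are independent and uniform in $\{\pm1\}^m$. For a fixed dictionary this event has probability at most $2^N2^{-mN/4}$. There are $2^{o(N)}$ dictionaries, so the total probability is $o(1)$. $\square$
\medskip

The constants $1/40$ and $1/6400$ have not been optimized. We do not know whether almost all sets in $\mathcal M(n,k)$ require $n^{\Omega(k)}$ for all larger $k<n$.

\paragraph{References.}
{\small
\begin{enumerate}
\item[{[1]}] S.\,I. Veselov, On reduction integer programs to knapsack problem, arXiv:0806.3853 (2008).
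\item[{[2]}] G.\,B. Mathews, On the partition of numbers, Proc. London Math. Soc. 28 (1897), 486--490.
\item[{[3]}] P.-L. Poirion, Vu Khac Ky, L. Liberti, On an optimal constraint aggregation method for integer programming and on an analytic expression of the number of integer points in a polytope, arXiv:1605.08742 (2016).
\item[{[4]}] L. Babai, K.\,A. Hansen, V.\,V. Podolskii, X. Sun, Weights of exact threshold functions, Proc. MFCS 2010, Lecture Notes in Comput. Sci. 6281, 66--77.
\item[{[5]}] N. Alon, V.\,H. V\~u, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997), 133--160.
\item[{[6]}] I. Aliev, G. Averkov, J.\,A. De Loera, T. Oertel, Sparse representation of vectors in lattices and semigroups, Math. Program. 192 (2022), 519--546.
\item[{[7]}] G. Hal\'asz, Estimates for the concentration function of combinatorial number theory and probability, Period. Math. Hungar. 8 (1977), 197--211.
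\item[{[8]}] N. Alon, P. Frankl, V. R\"odl, Geometrical realization of set systems and probabilistic communication complexity, Proc. 26th FOCS (1985), 277--280.
\item[{[9]}] A.\,M. Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors, J. Combin. Theory Ser. A 47 (1988), 124--133.
\end{enumerate}}

\end{document}
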